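\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\beta}
\newcommand{\ty}{\theta}
\newcommand{\ga}{\gamma}
\newcommand{\ft}{\frac{1}{2}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\title{Sharp adaptive inference for the long-memory parameter under sign-symmetric FEXP-priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stationary Gaussian time series with long-memory parameter $d$, whose FEXP-coefficients lie in a Sobolev ball of regularity $\be$. The usual FEXP-priors give these coefficients independent symmetric signs. We show that over all priors on the ball with this symmetry, the minimax rate for $d$ is $n^{-\be/(2\be+1)}$ for every $\be>0$, and we find the exact constant. This is polynomially faster than the classical minimax rate. One empirical Bayes estimator attains the constant on all balls at once. For $\be>\ft$ it also attains the classical rate, up to a logarithm, for arbitrary signs. We construct an interval whose coverage, averaged over the signs, is asymptotically at least nominal, uniformly in the magnitudes of the coefficients. Its expected length is sharp minimax for all $\be>\ft$ simultaneously, and no self-similarity is assumed. Finally, under hierarchical Gaussian priors of any positive regularity, and for parameters drawn from the prior, the exact posterior of $d$ is asymptotically normal around the same estimator.
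\end{abstract}

\section{Introduction}

Consider a centred stationary Gaussian sequence $X_t$, $t\in\mathbb Z$, whose spectral density has the FEXP-form
\begin{equation}\label{fexp}
f_{d,\ty}(x)=|1-e^{ix}|^{-2d}e^{g_\ty(x)},\qquad g_\ty(x)=\sum_{j\ge0}\ty_j\cos(jx).
\end{equation}
The long-memory parameter $d\in(-\ft,\ft)$ is the parameter of interest, and $\ty$ is an infinite-dimensional nuisance parameter. When $\ty$ has Sobolev regularity $\be>\ft$, the minimax rate for $d$ is $n^{-(2\be-1)/(4\be)}$; see \citet{ms03}. Estimators that adapt to unknown smoothness lose a logarithmic factor (\citet{grs00}, \citet{ims01}). Adaptive confidence statements are harder still. For linear functionals over convex classes, intervals that are valid on a large class cannot shrink on a smoother subclass (\citet{low97}, \citet{cl04}). The usual remedy is a self-similarity condition on the magnitudes of the coefficients (\citet{gn10}, \citet{svz15}). Even then, likelihood-based empirical Bayes intervals for a functional can fail (\citet{sz14}).

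The Bayesian theory of \eqref{fexp} starts with \citet{rcl}, who obtain posterior rates for the spectral density. \citet{kr} (KR hereafter) study the marginal posterior of $d$. For known $\be>1$, they show that a sieve prior of dimension about $n^{1/(2\be)}$ gives an asymptotically normal posterior with nearly the minimax rate. They also show that the more natural priors, of dimension about $n^{1/(2\be+1)}$, can give a suboptimal rate, and they ask for an adaptive procedure. Their good prior undersmooths by $\ft$, as do the optimal Gaussian priors for linear functionals in \citet{kvz11}.

Our starting point is the bias that KR identify. With $\eta_j=2/j$, a sieve of dimension $k$ gives a variance of order $k/n$ and the bias
\[
\sum_{j>k}\eta_j\ty_j\Big/\sum_{j>k}\eta_j^2 .
\]
This is of order $k^{1/2-\be}$ in the worst case, but only if the $\ty_j$ conspire in sign, as they do in the counterexample of KR. If the signs are tossed independently, its root mean square is $O(k^{-\be})$, whatever the magnitudes. All the examples of priors in KR do toss the signs independently. We therefore ask what can be learned about $d$ by someone who accepts this one feature of the FEXP-priors and knows nothing about the magnitudes. It turns out that the rate improves, adaptation costs nothing, and adaptive confidence intervals exist.

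\subsection{Asymptotic framework}

We observe $X=(X_1,\dots,X_n)$. Its covariance matrix is $T_n(f_{d,\ty})$, where $T_n(f)$ has entries $(2\pi)^{-1}\int_{-\pi}^\pi e^{i(s-t)x}f(x)dx$. Fix $t_0\in(0,\ft)$ and let
\[
D=[-\tfrac12+t_0,\tfrac12-t_0],\qquad
\Theta(\be,L)=\Big\{\ty:\sum_{j\ge0}(1+j)^{2\be}\ty_j^2\le L\Big\}.
\]
A prior $\Pi$ on $(d,\ty)$ is called \emph{symmetric} if the law of $(d,\ty_0,\epsilon_1\ty_1,\epsilon_2\ty_2,\dots)$ is the same for all sequences of signs $(\epsilon_j)$. Let $\Gamma(\be,L)$ be the set of all symmetric priors on $D\times\Theta(\be,L)$. We write $P_\Pi$ and $E_\Pi$ for the joint law of $(d,\ty,X)$, and $P_{d,\ty}$ and $E_{d,\ty}$ when the parameter is fixed.

A symmetric prior is a mixture of priors under which $d$, $\ty_0$ and all the $|\ty_j|$ are fixed and only the signs are random. A bound that holds uniformly over $\Gamma(\be,L)$ is thus a worst-case bound in $d$ and in the magnitudes, and an average over the signs alone.

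\subsection{Summary of the results}

Theorem \ref{thm1} gives the minimax quadratic risk over $\Gamma(\be,L)$, with its exact constant. The rate is $n^{-\be/(2\be+1)}$ for all $\be>0$, including the range $\be\le\ft$ where the classical exponent is not positive. A single estimator attains this risk for all $(\be,L)$. The estimator remains safe when symmetry fails: for $\be>\ft$ and arbitrary signs it has the rate $(n/\log n)^{-(2\be-1)/(4\be)}$ that KR obtain for known $\be>1$.

Theorem \ref{thm2} gives one interval that is asymptotically valid over every $\Gamma(\be,L)$ with $\be>\ft$. On each of these classes it is asymptotically as short as the best interval that knows $(\be,L)$. A variant covers $\be\le\ft$, with a restricted range of adaptation.

Theorem \ref{thm3} relates the procedure to the exact likelihood. Under hierarchical Gaussian FEXP-priors of any positive regularity, and for parameters drawn from the prior, the posterior of $d$ merges in total variation with a normal law whose mean and variance do not depend on the prior.

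Several of the ideas we use are classical. Exact constants over ellipsoids, and their attainment by blockwise rules, go back to \citet{pin80} and \citet{ep84} for global losses. Coverage on average over a class of priors is the empirical Bayes coverage of \citet{mor83}; see also \citet{akp22}. Estimating the common centre of symmetric variables with unknown scales is studied by \citet{dllz23}. Our estimator combines pooled log-periodogram regression (\citet{rob95}, \citet{ms99}), the weights of \citet{gd59}, and the version of Lepski's rule due to \citet{gn97}. The lower bounds rest on the identity behind the van Trees inequality (\citet{gl95}) and on Stein's method, which \citet{rosa26} also applies to semi-parametric posteriors. We know of no earlier sharp or adaptive results for $d$ over $\Gamma(\be,L)$.

\subsection{Overview of the paper}

Section \ref{sec2} defines the procedure and states the theorems. In section \ref{sec3} we reduce the estimator to a sum of independent variables, and then integrate out $\ty$ under Gaussian priors. The theorems are proved in sections \ref{sec4}--\ref{sec6}, and section \ref{sec7} concludes. The two lemmas that involve Toeplitz matrices are proved in the appendices.

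\subsection{Notation}

We set $\eta_0=0$, so that $\log f_{d,\ty}(x)=\sum_{j\ge0}(\ty_j+d\eta_j)\cos(jx)$ for $x\ne0$. For $0<\ga<1$, $[g]_\ga=\sup_{x\neq y}|g(x)-g(y)|/|x-y|^\ga$. The symbol $|\cdot|$ denotes Euclidean norm, cardinality or length, and $\|\cdot\|$ is the spectral norm. We write $[x]_\tau=\max(-\tau,\min(x,\tau))$ for a real number $x$. The constants in $C$ and $\lesssim$ do not depend on $n$, and $n$ is always taken large. A variable $U$ is sub-Gaussian with proxy $s^2$ if $Ee^{uU}\le e^{u^2s^2/2}$ for all $u$.

Throughout,
\[
m=\big\lceil\exp\{(\log n)^{2/3}\}\big\rceil .
\]
Thus $m=n^{o(1)}$, while $\exp\{C(\log n)^{3/5}\}$ and all powers of $\log n$ are $m^{o(1)}$. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-p})$ for every $p$. We write $U\prec V$ if, for every $\varepsilon>0$, $|U|\le m^\varepsilon V$ with overwhelming probability. Such statements are uniform over the parameters, priors and indices under consideration, so they hold simultaneously for up to $n$ indices.

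\section{Main results}\label{sec2}

\subsection{Examples of priors}

The uniform, truncated Gaussian and truncated Laplace priors of KR are symmetric, whether the dimension is fixed or random. So is any prior with $\ty_j=\sigma_j\zeta_j$, where the $\zeta_j$ are independent and symmetric and $(d,\ty_0,\sigma_1,\sigma_2,\dots)$ is independent of them and otherwise arbitrary. This includes hierarchical, spike-and-slab and heavy-tailed priors. Conditioning on a Sobolev ball preserves symmetry. The class $\Gamma(\be,L)$ also contains priors with sparse, lacunary or erratic magnitudes, for which every self-similarity condition fails.

\subsection{The estimator and the interval}\label{procedure}

Let $x_s=2\pi s/n$ and $\widehat X_s=n^{-1/2}\sum_{t=1}^nX_te^{-itx_s}$. Put $N=\lfloor(n-1)/(2m)\rfloor$ and $\omega_i=\pi(i-\ft)/N$. The pooled log-periodogram is
\[
Q_i=\log\Big(\frac1m\sum_{s=(i-1)m+1}^{im}|\widehat X_s|^2\Big),\quad 2\le i\le N,\qquad Q_1=Q_2 .
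\]
For $1\le j<N$ define
\[
Y_j=\frac2N\sum_{i=1}^NQ_i\cos(j\omega_i),\qquad y_j=Y_j/\eta_j .
\]
Since $Y_j$ estimates $\ty_j+d\eta_j$, each $y_j$ is a noisy measurement of $d$.

Let $k_0=m$ and $k_l=\lceil(1+1/\log n)k_{l-1}\rceil$, and let $J$ be the largest index with $k_J\le n/m^5$. The \emph{blocks} are $B_l=\{k_{l-1},\dots,k_l-1\}$, $1\le l\le J$. Note that
\[
J\lesssim\log^2n,\qquad |B_l|\ge k_{l-1}/\log n\ge m/\log n .
\]
For a block $B$, let $\bar y_B$ be the average of the $y_j$, $j\in B$, and let
\[
\hat V_B=|B|^{-2}\sum_{j\in B}(y_j-\bar y_B)^2,
\]
which is almost surely positive. Combining the blocks from the $l$th onwards gives
\[
\hat v_l=\Big(\sum_{i\ge l}\hat V_{B_i}^{-1}\Big)^{-1},\qquad
\tilde d_l=\hat v_l\sum_{i\ge l}\frac{\bar y_{B_i}}{\hat V_{B_i}},\qquad
I_l=\big[\tilde d_l\pm7\sqrt{\hat v_l\log n}\,\big].
\]
Write $\hat v=\hat v_1$ and $\tilde d=\tilde d_1$. These are the posterior variance and mean of $d$ in a Gaussian working model for the $y_j$, with a flat prior on $d$ and one estimated variance per block.

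To guard against asymmetric signs, let $\hat l$ be the smallest $l$ for which $\bigcap_{i\ge l}I_i$ is not empty. The \emph{estimator} $\hat d$ is obtained by projecting $\tilde d$ onto $\bigcap_{i\ge\hat l}I_i$, and the result onto $[-\ft,\ft]$.

For the interval we must prevent a few large coefficients from spoiling the normal approximation. For $j\in B$ let $\psi_j=\hat v(y_j-\bar y_B)/(|B|\hat V_B)$. Summing over all blocks, $\sum_j\psi_j=0$ and $\sum_j\psi_j^2=\hat v$. With $\hat\tau=\sqrt{\hat v}/\log n$, put
\[
\bar d=\tilde d+\sum_j[\psi_j]_{\hat\tau},\qquad \hat s^2=\sum_j[\psi_j]_{\hat\tau}^2 .
\]
Given $\alpha\in(0,1)$ and $\ga_0\in(0,\ft]$, let $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The \emph{interval} is
\[
C_n=\Big[\bar d\pm\big(z_\alpha\hat s+\sqrt{\hat v/\log n}+n^{-\ga_0}\big)\Big]\cap[-\tfrac12,\tfrac12].
\]
The default choice is $\ga_0=\ft$. None of these definitions involves $\be$, $L$ or $t_0$.

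\subsection{Risk, coverage and the shape of the posterior}

Define
\begin{equation}\label{Rn}
R_n(\be,L)=\frac{\be}{\be+1}\left(\frac{\be(2\be+1)L}{4(\be+1)}\right)^{\frac1{2\be+1}}n^{-\frac{2\be}{2\be+1}} .
\end{equation}

\begin{thm}\label{thm1}
Let $\be>0$ and $L>0$.
\begin{itemize}
\item[(i)] With the infimum taken over all estimators $d^*$,
\[
\inf_{d^*}\sup_{\Pi\in\Gamma(\be,L)}E_\Pi(d^*-d)^2\ \sim\ \sup_{\Pi\in\Gamma(\be,L)}E_\Pi(\hat d-d)^2\ \sim\ R_n(\be,L).
\]
\item[(ii)] Fix $d\in D$ and an element of $\Theta(\be,L)$, and multiply its coefficients by independent symmetric signs. For almost every resulting $\ty$,
\[
|\hat d-d|=O\big(n^{-\frac{\be}{2\be+1}}\sqrt{\log n}\big)\qquad P_{d,\ty}\text{-almost surely.}
\]
\item[(iii)] If $\be>\ft$, then
\[
\sup_{d\in D,\ \ty\in\Theta(\be,L)}E_{d,\ty}(\hat d-d)^2\lesssim(n/\log n)^{-\frac{2\be-1}{2\be}} .
\]
\end{itemize}
\end{thm}

\begin{cor}\label{cor1}
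For all $\be,L>0$, $\ \sup_{\Pi\in\Gamma(\be,L)}E_\Pi\Var_\Pi(d\,|X)\sim R_n(\be,L)$.
\end{cor}

The corollary explains the undersmoothing in KR. The order of $R_n(\be-\ft,L)$ is exactly the squared classical minimax rate for regularity $\be$. Hence symmetric priors on $\Theta(\be',L)$ can have an expected posterior variance of that order only if $\be'\le\be-\ft$.

\begin{thm}\label{thm2}
Let $\be>0$ and $L>0$.
\begin{itemize}
\item[(i)] If $\be>\ga_0$, then
\begin{equation}\label{honest}
\liminf_{n\to\infty}\inf_{\Pi\in\Gamma(\be,L)}P_\Pi(d\in C_n)\ge1-\alpha .
\end{equation}
\item[(ii)] If $\be/(2\be+1)<\ga_0<\be$, then
\[
\sup_{\Pi\in\Gamma(\be,L)}E_\Pi|C_n|\le(2z_\alpha+o(1))\sqrt{R_n(\be,L)} .
\]
\item[(iii)] Every sequence of intervals $C_n'$ with the property \eqref{honest} satisfies
\[
\sup_{\Pi\in\Gamma(\be,L)}E_\Pi|C_n'|\ge(2z_\alpha-o(1))\sqrt{R_n(\be,L)} .
\]
\end{itemize}
In particular, for $\ga_0=\ft$ the interval $C_n$ satisfies \eqref{honest} and has asymptotically minimax expected length for all $\be>\ft$ and $L>0$ simultaneously.
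\end{thm}

For the last theorem, let $\Pi_0$ be the following hierarchical prior. The parameter $d$ is uniform on $(-\ft,\ft)$, the triple $(\ty_0,\varsigma,a)$ has an arbitrary law on $\R\times(0,\infty)^2$, and
\[
\ty_j=\varsigma j^{-a-1/2}\zeta_j,\qquad j\ge1,
\]
with $\zeta_j$ standard normal. The triple, $d$ and the $\zeta_j$ are independent.

\begin{thm}\label{thm3}
Let $\Pi$ be a prior that does not depend on $n$ and is absolutely continuous with respect to such a $\Pi_0$. Then the posterior based on the exact Gaussian likelihood satisfies
\[
E_\Pi\big\|\Pi(d\in\cdot\,|X)-\mathcal N(\hat d,\hat v)\big\|_{\TV}\to0 .
\]
\end{thm}

Compared with the normal limit in KR, no sieve, truncation or known regularity is needed, and $a$ may be arbitrarily small. On the other hand, KR fix the true parameter, whereas here it is drawn from the prior.

\section{Decomposing the estimator and the posterior}\label{sec3}

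\subsection{Preliminaries}

Random signs gain half a derivative in the H\"older scale. This is classical (\citet{kah85}), and we need the following form.

\begin{lem}\label{holder}
Let $\ty_j=a_j\zeta_j$ for $j\ge1$, where the $\zeta_j$ are independent symmetric signs or standard normal variables, and $\sum_jj^{2\be}a_j^2\le L$. For $0<\ga<\min(\be,1)$ there is $A=A(\be,\ga,L)$ such that
\begin{equation}\label{psi2}
E\exp\big([g_\ty]_\ga^2/A^2\big)\le2 .
\end{equation}
\end{lem}

\begin{proof}
Let $g_l$ be the part of $g_\ty$ with $2^l\le j<2^{l+1}$. Each $g_l(x)$ is sub-Gaussian with proxy $L4^{-l\be}$. By Bernstein's inequality for trigonometric polynomials, $\|g_l\|_\infty$ is at most twice the maximum of $|g_l|$ over a grid of $C2^l$ points, and $[g_l]_\ga\lesssim2^{l\ga}\|g_l\|_\infty$. The sub-Gaussian Orlicz norm of $[g_l]_\ga$ is therefore $O(\sqrt{l+1}\,2^{-l(\be-\ga)})$, which is summable.
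\end{proof}

Let $\mathcal S(\ga,A)$ be the set of symmetric priors that satisfy \eqref{psi2} and give probability one to $d\in D$. By the lemma, $\Gamma(\be,L)\subset\mathcal S(\ga,A)$ for every $\ga<\min(\be,1)$ and a suitable $A$. Under priors in $\mathcal S(\ga,A)$, the bound $[g_\ty]_\ga\le(\log n)^{3/5}$ holds with overwhelming probability.

The next lemma is proved in appendix \ref{appA}.

\begin{lem}\label{cepstrum}
The sample can be constructed together with centred i.i.d.\ variables $\xi_1,\dots,\xi_N$, independent of $(d,\ty)$, that are sub-Gaussian with proxy $4/m$ and have variance $(1+o(1))/m$, in such a way that the following holds. Define $e_j$, $r_j$, $\sigma^2$ and $V_B$ by
\[
Y_j=d\eta_j+\ty_j+e_j+r_j,\qquad e_j=\frac2N\sum_{i=1}^N\xi_i\cos(j\omega_i),
\]
\[
\sigma^2=\frac2N\Var\xi_1\sim\frac4n,\qquad V_B=\frac1{|B|^2}\sum_{j\in B}\frac{j^2}4(\ty_j^2+\sigma^2).
\]
Then for $\ga\in(0,1)$, uniformly over $d\in D$, $[g_\ty]_\ga\le(\log n)^{3/5}$ and the blocks $B$,
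\begin{equation}\label{rem}
\frac1{|B|}\Big|\sum_{j\in B}jr_j\Big|+\frac1{|B|}\Big(\sum_{j\in B}j^2r_j^2\Big)^{1/2}\prec m^{-1/2}\sqrt{V_B}+m^2n^{-\ga}.
\end{equation}
\end{lem}

The vectors $(\sqrt{2/N}\cos(j\omega_i))_{i\le N}$, $1\le j<N$, are orthonormal and orthogonal to the constants. Hence the $e_j$ are uncorrelated with variance $\sigma^2$. Any linear combination of them is sub-Gaussian with proxy at most five times its variance.

\subsection{A linear approximation for the estimator}

The following quantities are the counterparts of $\bar y_B-d$, $\hat v_l$ and $\tilde d_l-d$:
\[
U_B=\frac1{|B|}\sum_{j\in B}\frac j2(\ty_j+e_j),\qquad
v_l=\Big(\sum_{i\ge l}V_{B_i}^{-1}\Big)^{-1},\qquad
U_l=v_l\sum_{i\ge l}\frac{U_{B_i}}{V_{B_i}} .
\]
Put $v=v_1$. The $v_l$ depend only on the magnitudes $|\ty_j|$ and increase with $l$. By the Cauchy--Schwarz inequality, $V_B^{-1}\le4\sigma^{-2}\sum_{j\in B}j^{-2}$, so that $v_l\gtrsim k_{l-1}/n$. Also,
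\begin{equation}\label{vmin}
v=\min\Big\{\sum_Bp_B^2V_B:\ \sum_Bp_B=1\Big\}.
\end{equation}
Under a symmetric prior, and given the magnitudes, $U_B$ and $U_l$ are centred with variances $V_B$ and $v_l$. They are sub-Gaussian with proxies $5V_B$ and $5v_l$.

We call $l$ \emph{regular} if $v_l\ge m^6n^{-2\ga}$. For $\ga>\ft$ every $l$ is regular.

\begin{lem}\label{linear}
Uniformly over $\Pi\in\mathcal S(\ga,A)$, we have for regular $l$ and $B\in\{B_l,\dots,B_J\}$
\begin{gather}
\bar y_B-d\prec\sqrt{V_B},\qquad \hat V_B/V_B-1\prec m^{-1/2},\qquad \hat v_l/v_l-1\prec m^{-1/2},\label{reg1}\\
\tilde d_l-d-U_l\prec m^{-1/2}\sqrt{v_l},\label{reg2}
\end{gather}
and for all other $l$
\begin{equation}\label{irreg}
|\tilde d_l-d|+\sqrt{\hat v_l}\prec m^3n^{-\ga}.
\end{equation}
The bounds \eqref{reg1} and \eqref{reg2} also hold uniformly over fixed $d\in D$ and $\ty$ with $[g_\ty]_\ga\le A$, for those regular $l$ that satisfy $\sum_{j\ge k_{l-1}}\ty_j^2\le(\log n)/n$.
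\end{lem}

\begin{proof}
Write $\Delta_B=m^{-1/2}\sqrt{V_B}+m^2n^{-\ga}$. We first show that
\begin{equation}\label{blocks}
\bar y_B-d-U_B\prec\Delta_B,\qquad U_B\prec\sqrt{V_B},\qquad \hat V_B^{1/2}-V_B^{1/2}\prec\Delta_B .
\end{equation}
The first bound is contained in \eqref{rem}. Under a symmetric prior the second follows from sub-Gaussianity. For fixed $\ty$ the noise part of $U_B$ is sub-Gaussian, and the remaining part is at most $\sigma^{-1}\sqrt{V_B}(\sum_B\ty_j^2)^{1/2}\lesssim\sqrt{V_B\log n}$.

For the third bound let $k=\min B$, so that $|B|^2V_B$ is of order $k^2(\sum_B\ty_j^2+|B|\sigma^2)$. Given $\ty$, sub-Gaussianity and the Hanson--Wright inequality (\citet{rv13}) give
\[
\sum_{j\in B}j^2\ty_je_j\prec k^2\sigma\Big(\sum_{j\in B}\ty_j^2\Big)^{1/2},\qquad
\sum_{j\in B}j^2(e_j^2-\sigma^2)\prec k^2\sigma^2|B|^{1/2}.
\]
Here the second sum is a centred quadratic form in the standardized $\xi_i$, whose matrix has rank $|B|$ and norm $O(k^2\sigma^2)$. Both right-hand sides are $O(|B|^{3/2}V_B)$. Hence
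\[
|B|^{-1}\Big(\sum_{j\in B}\frac{j^2}4(\ty_j+e_j)^2\Big)^{1/2}-\sqrt{V_B}\prec m^{-1/2}\sqrt{V_B}.
\]
By the triangle inequality, $\hat V_B^{1/2}$ differs from the first term by at most
\[
|B|^{-1}\Big(\sum_{j\in B}j^2r_j^2\Big)^{1/2}+|B|^{-1/2}|\bar y_B-d|\prec\Delta_B .
\]
This proves \eqref{blocks}.

If $l$ is regular, then $V_B\ge v_l$ gives $\Delta_B\le2m^{-1/2}\sqrt{V_B}$ for the blocks concerned, and \eqref{reg1} follows. So does \eqref{reg2}, because $\sum_{i\ge l}v_lV_{B_i}^{-1/2}\le\sqrt{Jv_l}$.

If $l$ is not regular, some block among $B_l,\dots,B_J$ has $V_B\le Jv_l$, so $\hat v_l\le\hat V_B\prec m^6n^{-2\ga}$. By \eqref{blocks}, every block satisfies $\bar y_B-d\prec\hat V_B^{1/2}+m^2n^{-\ga}$. Therefore $\tilde d_l-d\prec\sqrt{J\hat v_l}+m^2n^{-\ga}$, which gives \eqref{irreg}.
\end{proof}

\begin{lem}\label{oracle}
Uniformly over $\Pi\in\mathcal S(\ga,A)$,
\begin{gather}
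E_\Pi(\hat d-d)^2\le(1+o(1))E_\Pi v+m^8n^{-2\ga},\label{or1}\\
P_\Pi\big(|\hat d-d|>7\sqrt{v\log n}+m^4n^{-\ga}\big)=O(n^{-3}).\label{or2}
\end{gather}
\end{lem}

\begin{proof}
We have $P_\Pi(|U_l|>6\sqrt{v_l\log n})\le2n^{-3.6}$. Together with Lemma \ref{linear}, this shows that outside an event of probability $O(n^{-3})$ the following hold.
\begin{itemize}
\item For regular $l$: $|U_l|\le6\sqrt{v_l\log n}$, $\ |\tilde d_l-d-U_l|\le m^{-1/3}\sqrt{v_l}$, and $d\in I_l$.
\item For all other $l$: $I_l\subset[d\pm m^4n^{-\ga}]$.
\end{itemize}
A projection onto an interval that contains $d$ does not increase the distance to $d$. If $l=1$ is regular, then so are all $l$, and we obtain $|\hat d-d|\le|U_1|+m^{-1/3}\sqrt v$.

If $l=1$ is not regular, then $|\tilde d-d|\le m^4n^{-\ga}$. The set $\bigcap_{i\ge\hat l}I_i$ contains $d$ when $\hat l$ is regular, and lies in $[d\pm m^4n^{-\ga}]$ otherwise. In both cases $|\hat d-d|\le m^4n^{-\ga}$.

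This proves \eqref{or2}. It also proves \eqref{or1}, since $E_\Pi U_1^2=E_\Pi v$, $v\gtrsim m/n$ and $|\hat d-d|\le1$.
\end{proof}

\begin{lem}\label{pinsker}
For all $\be,L>0$, $\ \sup_{\ty\in\Theta(\be,L)}v\le(1+o(1))R_n(\be,L)$.
\end{lem}

\begin{proof}
Define $\kappa=\kappa_n(L)$ by
\begin{equation}\label{kappa}
\kappa^{2\be+1}=\frac{\be(2\be+1)}{4(\be+1)}\,Ln,\qquad\text{so that}\qquad R_n(\be,L)=\frac{\be}{\be+1}\,\frac\kappa n .
\end{equation}
Let $\mu_j=j^{-2}\min\{1,(j/\kappa)^{\be+1}\}$ and $M=\sum_{k_0\le j<k_J}\mu_j$. As $k_0/\kappa\to0$ and $k_J/\kappa\to\infty$, we have $M\sim(\be+1)/(\be\kappa)$. Take $p_B=M^{-1}\sum_{j\in B}\mu_j$ in \eqref{vmin}. Within a block $\mu_j$ varies by a factor $1+o(1)$, so
\[
v\le(1+o(1))M^{-2}\sum_{j\ge1}j^2\mu_j^2\Big(\frac{\ty_j^2}4+\frac1n\Big).
\]
Now $j^2\mu_j^2\le j^{2\be}\kappa^{-2\be-2}$ and $\sum_jj^2\mu_j^2\sim(2\be+2)/((2\be+1)\kappa)$. Up to a factor $1+o(1)$, the last sum is thus at most
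\[
\frac L{4\kappa^{2\be+2}}+\frac{2\be+2}{(2\be+1)n\kappa}=\frac{\be+1}{\be n\kappa}.
\]
Multiplication by $M^{-2}$ gives the result.
\end{proof}

\subsection{Integrating out the short-memory part}

We show that under Gaussian priors $\hat d$ asymptotically attains the van Trees bound, and that this forces the posterior to be normal. No expansion of the likelihood is needed, only the following upper bound on the Fisher information. It is proved in appendix \ref{appB}.

\begin{lem}\label{fisher}
Let $d\in D$, $f=f_{d,\ty}$, $\ga\in(0,1)$ and $1\le k\le n$. Let $h(x)=\sum_{j\ge1}h_j\cos(jx)$ with $0\le h_j\le2/\max(j,k)$. Then
\[
\ft\tr\big[(T_n^{-1}(f)T_n(fh))^2\big]\le\frac n4\sum_jh_j^2+Ce^{C[g_\ty]_\ga}\,\frac nk\Big\{\Big(\frac kn\Big)^{1-2t_0}\log n+n^{-\ga}\Big\}.
\]
\end{lem}

Let $\pi_D$ be the density on $D$ proportional to $\cos^2(\pi d/(1-2t_0))$. It vanishes at the endpoints and has finite Fisher information.

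\begin{lem}\label{gauss}
Let $a>0$, let $k$ be a sequence of exact order $n^{1/(2a+1)}$, and let
\[
H(u)=\frac{u^{2a+1}}{1+u^{2a+1}}\qquad\text{or}\qquad H(u)=\min(1,u^{a+1}).
\]
Under $\Pi_n$, let $\ty_0$ be constant, and let $d\sim\pi_D$ and $\ty_j\sim\mathcal N(0,\lambda_j)$, $j\ge1$, be independent. Here
\[
\lambda_j=\frac4n\Big(\frac1{H(j/k)}-1\Big),\qquad\text{and we put}\qquad\frac1{v_*}=n\sum_{j\ge1}\frac{H(j/k)}{j^2}.
\]
Then $\hat v/v_*\to1$ in $P_{\Pi_n}$-probability, and
\[
E_{\Pi_n}\big\|\Pi_n(d\in\cdot\,|X)-\mathcal N(\hat d,v_*)\big\|_{\TV}\to0 .
\]
\end{lem}

\begin{proof}
We write $E$ for $E_{\Pi_n}$ and $H_j$ for $H(j/k)$.

\emph{The risk of $\hat d$.} In both cases $H(u)\le\min(1,u^{a+1})$, so that
\begin{equation}\label{vstar}
\frac1{v_*}\sim\frac nk\int_0^\infty\frac{H(u)}{u^2}du ,
\end{equation}
and the indices outside $[k_0,k_J)$ contribute negligibly to $1/v_*$. Also $\lambda_j\lesssim j^{-2a-1}$. By Lemma \ref{holder}, $\Pi_n\in\mathcal S(\ga,A)$ for some fixed $A$ and $\ga>a/(2a+1)$. For this $\ga$, $m^8n^{-2\ga}=o(v_*)$.

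The function $\log H$ is Lipschitz in $\log u$, so $H_j$ varies by a factor $1+o(1)$ within a block. Hence $(EV_B)^{-1}\sim n\sum_{j\in B}H_j/j^2$ uniformly in $B$, and $\sum_B(EV_B)^{-1}\sim1/v_*$. Taking $p_B$ proportional to $(EV_B)^{-1}$ in \eqref{vmin} gives $Ev\le(1+o(1))v_*$. By \eqref{or1},
\begin{equation}\label{riskG}
E(\hat d-d)^2\le(1+o(1))v_* .
\end{equation}
Moreover $\Var V_B\lesssim(EV_B)^2/|B|$. Chebyshev's inequality and a union bound over the blocks give $v/v_*\to1$ in probability. By \eqref{reg1}, also $\hat v/v_*\to1$.

\emph{The score.} Put $h_j=\eta_jH_j$, $u_j=\eta_j-h_j$ and $u_0=0$. Note that $\sum_ju_j<\infty$, and that $u_j=0$ when $\lambda_j=0$. Omitting such indices, define
\[
\mathcal I=\sum_j\frac{u_j^2}{\lambda_j}=\frac n4\sum_j\eta_j^2H_j(1-H_j),\qquad \zeta=-\frac1{\mathcal I}\sum_j\frac{u_j\ty_j}{\lambda_j}.
\]
Then $\zeta\sim\mathcal N(0,1/\mathcal I)$, and $d$, $\zeta$ and $\ty+\zeta u$ are independent.

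We condition on $\ty+\zeta u$ and on $c=d-\zeta$. This fixes $\bar\ty=\ty+du$. The conditional density of $d$ is proportional to $\pi_D(d)\exp\{-\mathcal I(d-c)^2/2\}$, and $X$ follows the smooth one-parameter model $\log f=g_{\bar\ty}+dh$, where $h=\sum_jh_j\cos(j\cdot)$. The derivative in $d$ of the conditional log-density of $(d,X)$ is
\[
S=(\pi_D'/\pi_D)(d)-\mathcal I\zeta+\dot l_n .
\]
Given $(d,\ty)$, the likelihood score $\dot l_n$ is centred with variance $\ft\tr[(T_n^{-1}(f)T_n(fh))^2]$. The three terms of $S$ are centred and uncorrelated. By Lemma \ref{fisher} and \eqref{psi2},
\begin{equation}\label{infoG}
ES^2\le O(1)+\mathcal I+\frac n4\sum_j\eta_j^2H_j^2+o(n/k)=\frac{1+o(1)}{v_*}.
\end{equation}
Let $\phi(d,X)$ be bounded, and Lipschitz in $d$ uniformly in $X$. Since $\pi_D$ vanishes at the endpoints of $D$, integration by parts in $d$ gives
\begin{equation}\label{ibp}
E[S\phi(d,X)]=-E[\partial_d\phi(d,X)].
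\end{equation}

\emph{Normality.} Let $Z=(d-\hat d)/\sqrt{v_*}$. By \eqref{ibp}, $E[\sqrt{v_*}SZ]=-1$. With \eqref{riskG} and \eqref{infoG} this yields
\[
E(\sqrt{v_*}S+Z)^2=v_*ES^2-2+EZ^2\to0 .
\]
Let $F=F(X)$ be the set on which the posterior density of $Z$ exceeds the standard normal density, and let $\Phi(F)$ be its normal probability. Stein's equation $\phi'(z)-z\phi(z)=1_F(z)-\Phi(F)$ has a solution with $|\phi|\le\sqrt{\pi/2}$ and $|\phi'|\le2$ (\citet{cgs11}, chapter 2). By \eqref{ibp}, the expected total variation distance equals
\[
E[\phi'(Z)-Z\phi(Z)]=-E[(\sqrt{v_*}S+Z)\phi(Z)],
\]
which tends to zero.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec4}

\emph{Upper bound in (i), and (ii).} Choose $\ga$ with $\be/(2\be+1)<\ga<\min(\be,1)$. Then $m^8n^{-2\ga}=o(R_n(\be,L))$, and the upper bound follows from \eqref{or1} and Lemma \ref{pinsker}. For (ii), apply \eqref{or2} to the prior that only randomizes the signs. The probabilities are summable in $n$, so Lemma \ref{pinsker}, the Borel--Cantelli lemma and Fubini's theorem give the claim.

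\medskip
\emph{Lower bound in (i).} Fix $L'<L$. Let $\Pi_n$ be the prior of Lemma \ref{gauss} with $\ty_0=0$, $a=\be$, $H(u)=\min(1,u^{\be+1})$ and $k=\kappa_n(L')$ as in \eqref{kappa}. The integral in \eqref{vstar} equals $(\be+1)/\be$, so $v_*\sim R_n(\be,L')$. Furthermore,
\[
\sum_j(1+j)^{2\be}\lambda_j\sim\frac{4k^{2\be+1}}n\int_0^1(u^{\be-1}-u^{2\be})du=L',
\]
and the largest term of this sum is $O(k^{-\be}+k^{-1})$. Hence $\sum_j(1+j)^{2\be}\ty_j^2\to L'$ in $\Pi_n$-probability.

Let $\Pi_n'$ be $\Pi_n$ conditioned on $\ty\in\Theta(\be,L)$. Then $\Pi_n'\in\Gamma(\be,L)$ and $\|P_{\Pi_n'}-P_{\Pi_n}\|_{\TV}\to0$. Let $Z_0$ be standard normal and independent of $X$. By Lemma \ref{gauss}, under $P_{\Pi_n'}$,
\begin{equation}\label{joint}
\big\|\mathcal L(X,d)-\mathcal L(X,\hat d+\sqrt{v_*}Z_0)\big\|_{\TV}\to0 .
\end{equation}
For every $K>0$, Anderson's inequality then gives, uniformly over estimators $d^*$,
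\[
E_{\Pi_n'}\min\{(d^*-d)^2/v_*,K\}\ge E\min(Z_0^2,K)-o(1).
\]
Letting $K\to\infty$ and $L'\uparrow L$ proves the lower bound.

This argument bounds the Bayes risk of $\Pi_n'$ from below. Since $E_\Pi\Var_\Pi(d\,|X)$ is the Bayes risk, and is at most $E_\Pi(\hat d-d)^2$, Corollary \ref{cor1} follows as well.

\medskip
\emph{Proof of (iii).} Choose $\ga$ with $(2\be-1)/(4\be)<\ga<\min(\be-\ft,1)$. On $\Theta(\be,L)$ we have $[g_\ty]_\ga\le2\sum_jj^\ga|\ty_j|\le C$. Let $k^\circ=(4Ln/\log n)^{1/(2\be)}$, so that $k_0=o(k^\circ)$ and $k^\circ=o(k_J)$. Let $l^\circ$ be the first $l$ with $k_{l-1}\ge k^\circ$.

Every $l\ge l^\circ$ is regular, because $v_l\gtrsim k^\circ/n$. Also $\sum_{j\ge k^\circ}\ty_j^2\le(\log n)/(4n)$, so the last part of Lemma \ref{linear} applies to these $l$. By the Cauchy--Schwarz inequality, the deterministic part of $U_l$ is at most
\[
\frac{\sqrt{v_l}}\sigma\Big(\sum_{j\ge k^\circ}\ty_j^2\Big)^{1/2}\le(\tfrac14+o(1))\sqrt{v_l\log n}.
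\]
Its random part exceeds $6\sqrt{v_l\log n}$ in absolute value with probability at most $2n^{-3.6}$.

Hence, with probability $1-O(n^{-3})$, we have $\hat v_{l^\circ}\le2v_{l^\circ}$ and $d\in I_l$ for all $l\ge l^\circ$. On this event $\hat l\le l^\circ$, and $|\hat d-d|\le|I_{l^\circ}|\lesssim\sqrt{v_{l^\circ}\log n}$. Finally, $\sum_B\ty_j^2=o(|B|\sigma^2)$ for the blocks concerned, which gives $v_{l^\circ}\lesssim k^\circ/n$. Since $k^\circ(\log n)/n$ has the order claimed, the proof is complete.

\section{Proof of Theorem \ref{thm2}}\label{sec5}

\emph{Proof of (i).} Choose $\ga$ with $\ga_0<\ga<\min(\be,1)$. Since $\sum_j\psi_j=0$ and $\sum_j\psi_j^2=\hat v$,
\begin{equation}\label{dbar}
\bar d-\tilde d=\sum_j([\psi_j]_{\hat\tau}-\psi_j),\qquad |\bar d-\tilde d|\le\hat v/\hat\tau=\sqrt{\hat v}\log n .
\end{equation}
If $l=1$ is not regular, \eqref{irreg} thus gives $|\bar d-d|\le n^{-\ga_0}$ with overwhelming probability, and $d\in C_n$. From now on we work on the event that $l=1$ is regular, which depends only on the magnitudes.

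For $j\in B$ put
\[
w_j=\frac v{|B|V_B},\qquad p_j=\frac{w_jj\ty_j}2,\qquad q_j=\frac{w_jje_j}2 .
\]
Then $U_1=\sum_j(p_j+q_j)$, and $v=\sum_jp_j^2+\Var(\sum_jq_j)$, the variance being conditional on the magnitudes. With $\hat w_j=\hat v/(|B|\hat V_B)$,
\[
\psi_j-p_j=(1-w_j/\hat w_j)\psi_j+q_j+w_j\{jr_j/2-(\bar y_B-d)\}.
\]
We have $|\psi_j|\le\sqrt{\hat v}$, $\Var q_j\lesssim v/|B|$ and $|B|w_j\sqrt{V_B}\le\sqrt v$. So \eqref{rem} and \eqref{reg1} give, with $\tau=\sqrt v/\log n$,
\begin{equation}\label{close}
\max_j|\psi_j-p_j|+|\hat\tau-\tau|\prec m^{-1/2}\sqrt v .
\end{equation}

At most $4\log^2n$ indices have $|p_j|>\tau/2$. By \eqref{close}, with overwhelming probability all other indices satisfy $[\psi_j]_{\hat\tau}=\psi_j$ and $[p_j]_\tau=p_j$. For the exceptional ones we use $|[\psi_j]_{\hat\tau}-[p_j]_\tau|\le|\psi_j-p_j|+|\hat\tau-\tau|$. Define
\[
W=\sum_j[p_j]_\tau+\sum_jq_j,\qquad s^2=v+\sum_j([p_j]_\tau^2-p_j^2).
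\]
From \eqref{reg2}, \eqref{dbar} and the identity $\hat s^2=\hat v+\sum_j([\psi_j]_{\hat\tau}^2-\psi_j^2)$ we obtain
\[
\bar d-d-W\prec m^{-1/2}\sqrt v,\qquad \hat s^2-s^2\prec m^{-1/2}v .
\]
In particular $\hat s-s\prec m^{-1/4}\sqrt v$. Apart from an event of negligible probability, $d\notin C_n$ therefore implies
\begin{equation}\label{miss}
|W|>z_\alpha s+\tfrac12\sqrt{v/\log n}.
\end{equation}

Given the magnitudes, $W$ is a sum of independent centred variables with total variance $s^2$. The terms $[p_j]_\tau$ are bounded by $\tau$. The others are $c_i\xi_i$, where $c_i=N^{-1}\sum_jw_jj\cos(j\omega_i)$. By the Cauchy--Schwarz inequality and orthogonality,
\[
c_i^2\le\frac{2k_J}N\sum_{i'}c_{i'}^2 .
\]
Hence $\Var(c_i\xi_i)\lesssim m^{-4}v$. Since $E|\xi_i|^3\lesssim(\Var\xi_i)^{3/2}$, the third absolute moments of all the terms add up to $O(\tau s^2)$.

The $L_1$ Berry--Esseen bound states that the Wasserstein distance between such a sum and $\mathcal N(0,s^2)$ is at most $Cs^{-2}$ times the sum of the third absolute moments (\citet{cgs11}, chapter 4). So $W$ can be coupled to a standard normal $Z_0$ with $E|W-sZ_0|\lesssim\tau$. By Markov's inequality, \eqref{miss} has conditional probability at most
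\[
\alpha+C\tau\big/\sqrt{v/\log n}=\alpha+C(\log n)^{-1/2}.
\]

\medskip
\emph{Proof of (ii).} As $\hat s^2\le\hat v$, we have $|C_n|\le\min\{1,(2z_\alpha+o(1))\sqrt{\hat v}+2n^{-\ga_0}\}$. By Lemma \ref{linear}, $\hat v\le(1+o(1))v+m^7n^{-2\ga}$ with overwhelming probability. Now apply Lemma \ref{pinsker} and $\ga>\ga_0>\be/(2\be+1)$.

\medskip
\emph{Proof of (iii).} Take $\Pi_n'$ and $v_*$ from section \ref{sec4}. A normal law of variance $v_*$ gives an interval of length $\ell$ mass at most $2\Phi(\ell/(2\sqrt{v_*}))-1$, and this is concave in $\ell\ge0$. By \eqref{honest}, \eqref{joint} and Jensen's inequality,
\[
1-\alpha-o(1)\le2\Phi\Big(\frac{E_{\Pi_n'}|C_n'|}{2\sqrt{v_*}}\Big)-1 .
\]
Thus $E_{\Pi_n'}|C_n'|\ge(2z_\alpha-o(1))\sqrt{R_n(\be,L')}$, and we let $L'\uparrow L$.

\section{Proof of Theorem \ref{thm3}}\label{sec6}

In $\Pi_0$, replace the uniform law of $d$ by a mixture, with positive weights, of the densities $\pi_D$ for $t_0=\frac13,\frac14,\dots$. The resulting prior $\Pi_1$ is equivalent to $\Pi_0$.

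Given the hyperparameters $(t_0,\ty_0,\varsigma,a)$, it is the prior of Lemma \ref{gauss} with the first choice of $H$ and $k=(n\varsigma^2/4)^{1/(2a+1)}$. So for each value of the hyperparameters, the expected distance between the conditional posterior of $d$ and $\mathcal N(\hat d,\hat v)$ tends to zero. This normal law does not involve the hyperparameters, and $\Pi_1(d\in\cdot\,|X)$ is a mixture of the conditional posteriors. Convexity of the norm and dominated convergence give
\[
E_{\Pi_1}\big\|\Pi_1(d\in\cdot\,|X)-\mathcal N(\hat d,\hat v)\big\|_{\TV}\to0 .
\]
Since $\Pi\ll\Pi_1$ and the distance is bounded, the same holds with $E_\Pi$ in place of $E_{\Pi_1}$.

Let $\rho=d\Pi/d\Pi_1$. By Bayes' formula,
\[
E_\Pi\big\|\Pi(\cdot|X)-\Pi_1(\cdot|X)\big\|_{\TV}\le\tfrac12E_{\Pi_1}\big|\rho-E_{\Pi_1}(\rho\,|X_1,\dots,X_n)\big| .
\]
A stationary Gaussian sequence with a spectral density is ergodic, so $(X_t)_{t\ge1}$ determines $f_{d,\ty}$ almost surely. By Lemma \ref{holder}, $g_\ty$ is almost surely continuous, and then $f_{d,\ty}$ determines $d$ and $\ty$. Hence $\rho$ is almost surely a function of $(X_t)_{t\ge1}$. The right-hand side tends to zero by martingale convergence, which completes the proof.

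\section{Conclusion}\label{sec7}

The slow rate for $d$, the logarithmic cost of adaptation and the lack of adaptive intervals all depend on alignment between the signs of the FEXP-coefficients and those of the pole. Averaging over the signs removes these obstacles without restricting the magnitudes within the ball. What remains is a problem of Pinsker's type, with an exact constant that one procedure attains.

The results have three limitations. First, the coverage in Theorem \ref{thm2} is an average over the signs and is not claimed at each fixed spectral density. Second, the tuning sequences of section \ref{procedure} were chosen to shorten the proofs, and are not meant for moderate sample sizes. Third, the procedure that is optimal over all of $\Gamma(\be,L)$ is an empirical Bayes one. Theorem \ref{thm3} identifies $\mathcal N(\hat d,\hat v)$ with an exact posterior only for parameters drawn from the prior. It would be of interest to know whether the exact posterior of a single prior is optimal and calibrated uniformly over $\Gamma(\be,L)$.

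\appendix

\section{Proof of Lemma \ref{cepstrum}}\label{appA}

Write $f=f_{d,\ty}$ and $g=g_\ty$. In both appendices, integrals without limits are over $[-\pi,\pi]$ with respect to $dx/(2\pi)$.

\medskip
\emph{A kernel bound.} Let $\varphi_z(x)=n^{-1/2}\sum_{t=1}^ne^{it(x-z)}$. For $z\in[0,\pi]$ and $|x|\le\pi$,
\[
|\varphi_{\pm z}(x)|^2\lesssim K_z(x):=n\big(1+n\big||x|-z\big|\big)^{-2}.
\]
We claim that for $1/n\le z\le\pi$ and $d\in D$,
\begin{equation}\label{fejer}
\int K_z\,\Big|\frac f{f(z)}-1\Big|\lesssim e^{\pi[g]_\ga}\Big(\frac{\log n}{nz}+[g]_\ga n^{-\ga}\Big).
\end{equation}
Let $w(x)=|1-e^{ix}|^{-2d}$. For $0<x\le\pi$,
\[
|f(x)/f(z)-1|\le e^{\pi[g]_\ga}\big\{|w(x)/w(z)-1|+[g]_\ga|x-z|^\ga\big\}.
\]
The integral of $K_z(x)|x-z|^\ga$ over $(0,\pi)$ is $O(n^{-\ga})$. For $z/2\le x\le2z$ we have $|w(x)/w(z)-1|\lesssim|x-z|/z$, which contributes $O(\log n/(nz))$. Elsewhere $K_z(x)\lesssim n^{-1}\max(x,z)^{-2}$ and $w(x)/w(z)\lesssim(x/z)^{-2d}$. Since $|2d|\le1-2t_0$, this contributes $O(1/(nz))$, and \eqref{fejer} follows.

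\medskip
\emph{Comparison with white noise.} We use Bartlett's decomposition. Construct $(X_t)$ by applying the filter with transfer function $\sqrt f$ to a standard Gaussian white noise that is independent of $(d,\ty)$. Let $Z_s$ be the discrete Fourier transform of the noise at $x_s$, defined like $\widehat X_s$, and let $W_s=\widehat X_s/\sqrt{f(x_s)}$. In the spectral representation, $Z_s$ corresponds to $\varphi_{x_s}$ and $W_s$ to $\varphi_{x_s}\sqrt{f/f(x_s)}$.

Let $W^i$ and $Z^i$ be the vectors in $\R^{2m}$ that list the real and imaginary parts of $\sqrt2W_s$ and $\sqrt2Z_s$ for $(i-1)m<s\le im$. As $mN<n/2$, the vectors $Z^1,\dots,Z^N$ are independent and standard normal. Let $W$ and $Z$ stack the vectors with $i\ge2$. We need three facts, for $s>m$ and $i\ge2$:
\begin{equation}\label{three}
E|W_s-Z_s|^2\prec m^{-1},\qquad\|\Cov W\|\prec1,\qquad\|\Cov W^i-I_{2m}\|\prec\frac mi+m^2n^{-\ga}.
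\end{equation}

The first follows from \eqref{fejer} and $(\sqrt y-1)^2\le|y-1|$.

When $g=0$, the same bound gives $E|W-Z|^2\lesssim\sum_s(\log n)/s\lesssim\log^2n$, and so $\|\Cov W\|\lesssim\log^2n$. A general $g$ multiplies the covariance of $X$ by at most $e^{\max g}$, in the order of quadratic forms, and the squared normalizing factors by at most $e^{-\min g}$. This gives the second fact.

For the third, let $s,s'$ lie in the $i$th pool. The covariances of $W_s$ with $W_{s'}$ and with its conjugate differ from those for $Z$ by at most
\[
C\int\sqrt{K_{x_s}K_{x_{s'}}}\ \Big|\frac f{\sqrt{f(x_s)f(x_{s'})}}-1\Big| .
\]
The last factor is at most $|f/f(x_s)-1|+|f/f(x_{s'})-1|$, and the ratio of the two kernels is $O(m^2)$. By \eqref{fejer}, every entry of $\Cov W^i-I_{2m}$ is therefore $\prec i^{-1}+mn^{-\ga}$. The norm is at most $2m$ times the largest entry.

\medskip
\emph{The logarithm.} Define $\Lambda$ on $[0,\infty)$ by $\Lambda(1)=0$ and
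\[
\Lambda'(y)=\min(2,1/y)\quad\text{for }y\le2,\qquad \Lambda'(y)=\tfrac12\max(3-y,0)\quad\text{for }y>2 .
\]
Then $\Lambda$ is bounded and equals the logarithm on $[\ft,2]$. For $z\in\R^{2m}$ let $G(z)=\Lambda(|z|^2/(2m))$. We have $|\nabla G|^2\le4/m$, and $\nabla G$ is Lipschitz with constant $C/m$.

Put $\xi_i=G(Z^i)-EG(Z^i)$. By Gaussian concentration, $\xi_i$ is sub-Gaussian with proxy $4/m$. Since $\Lambda(y)=y-1+O((y-1)^2)$, its variance is $(1+o(1))/m$.

Let $\rho_1=0$, and for $i\ge2$ let $\rho_i$ be $G(W^i)-G(Z^i)$ minus its mean. That mean is at most $2\|\Cov W^i-I_{2m}\|$ in absolute value, because $|W^i|^2$ has the law of $(Z^i)^t(\Cov W^i)Z^i$ and $\Lambda$ is 2-Lipschitz.

We show that for every fixed $c\in\R^N$,
\begin{equation}\label{rho}
\sum_ic_i\rho_i\prec|c|/m .
\end{equation}
Write $W=M_1\zeta$ and $W-Z=M_2\zeta$, with $\zeta$ a standard normal vector. As a function of $\zeta$, the sum $F=\sum_ic_i\rho_i$ has gradient
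\[
\nabla F=M_1^t\big(c_i\{\nabla G(W^i)-\nabla G(Z^i)\}\big)_{i\ge2}+M_2^t\big(c_i\nabla G(Z^i)\big)_{i\ge2}.
\]
Let $p\ge2$. The first term has norm at most $Cm^{-1}\|M_1\|(\sum_ic_i^2|W^i-Z^i|^2)^{1/2}$. By \eqref{three}, its $L_p$-norm is at most $\sqrt p\,m^{o(1)}|c|/m$.

Given the absolute values of the coordinates of $Z$, the coordinates of the vectors $\nabla G(Z^i)$ have independent symmetric signs. The rows of $M_2$ have squared norm $\prec m^{-1}$. By the Khintchine--Kahane inequality, the second term also has $L_p$-norm at most $\sqrt p\,m^{o(1)}|c|/m$.

Pisier's inequality states that $\|F-EF\|_p\le C\sqrt p\,\|\,|\nabla F|\,\|_p$ (\citet{pis86}). Hence $\|F\|_p\le p\,m^{o(1)}|c|/m$, and Markov's inequality with $p=\log^2n$ gives \eqref{rho}.

\medskip
\emph{The remainder.} By the first bound in \eqref{three}, $|W^i-Z^i|\prec1$. So with overwhelming probability $|W^i|^2/(2m)\in[\ft,2]$ for all $i\ge2$. On this event,
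\[
|Q_i-\log f(\omega_i)-G(W^i)|\le\max_s|\log f(x_s)-\log f(\omega_i)|\lesssim i^{-1}+[g]_\ga(m/n)^\ga,
\]
where $s$ runs over the $i$th pool and we used $|x_s-\omega_i|\lesssim m/n$.

We next cut off the cosine series of $\log f(\omega_i)$ at $j<N$. By Abel summation, the omitted part of $\sum_j\eta_j\cos(j\omega_i)$ is $O(1/i)$. By Jackson's theorem and Lebesgue's inequality, the omitted part of $g$ is $O([g]_\ga N^{-\ga}\log N)$. Altogether,
\[
Q_i=\sum_{j<N}(\ty_j+d\eta_j)\cos(j\omega_i)+EG(Z^1)+\xi_i+\rho_i+b_i'+b_i'',
\]
with $b_i'\prec m/i$ and $b_i''\prec m^2n^{-\ga}$. This also holds for $i=1$, because $Q_1=Q_2$ and $\log f(\omega_2)-\log f(\omega_1)=O(1)$.

By orthogonality, $r_j$ is the sum of the cosine transforms of $\rho$, $b'$ and $b''$. We bound their contributions to \eqref{rem} separately. Let $k=\min B$, and note that $\sqrt{V_B}\gtrsim k(n|B|)^{-1/2}$.
\begin{itemize}
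\item For $\rho$, \eqref{rho} shows that a combination of the transforms with coefficient vector $u$ is $\prec|u|/(m\sqrt N)\lesssim|u|(mn)^{-1/2}$. Apply this to $u=(j1_B(j))_j$ and to the unit vectors. The contribution is $\prec m^{-1/2}\sqrt{V_B}$.
\item The transforms of $b'$ are all $\prec m/N\lesssim m^2/n$. They contribute $\prec km^2/n$, which is $O(m^{-1/2}\sqrt{V_B})$ because $|B|\le n/m^5$.
\item For $b''$, Abel summation gives $|\sum_{j\in B}j\cos(j\omega_i)|\lesssim k/\omega_i$, and $N^{-1}\sum_i\omega_i^{-1}\lesssim\log n$. This handles the first term in \eqref{rem}, and Bessel's inequality handles the second. As $k/|B|\le\log n$, the contribution is $\prec m^2n^{-\ga}$.
\end{itemize}
This proves the lemma.

\section{Proof of Lemma \ref{fisher}}\label{appB}

Let $\mathcal P$ be the span of $e^{itx}$, $1\le t\le n$, with the inner product $\int p\bar qf$. Let $p_1,\dots,p_n$ be an orthonormal basis and $\mathcal K=\sum_i|p_i|^2$. The trace in the lemma equals $\sum_{i,i'}|\int p_i\bar p_{i'}hf|^2$. By Bessel's inequality it is at most $\int h^2f\mathcal K$.

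Every $p\in\mathcal P$ satisfies $p(z)=\sqrt n\int p\,\overline{\varphi_z}$. Since $\mathcal K(z)$ is the maximum of $|p(z)|^2$ over the unit ball of $\mathcal P$, the Cauchy--Schwarz inequality gives
\[
\mathcal K(z)\le n\int|\varphi_z|^2/f .
\]
We apply \eqref{fejer} to $1/f=f_{-d,-\ty}$. For $|z|\ge1/n$ we use it directly, together with $\int|\varphi_z|^2=1$. For $|z|<1/n$ we use $|\varphi_z|^2\lesssim K_{1/n}$ and $f(z)/f(1/n)\lesssim e^{\pi[g]_\ga}(n|z|)^{-1+2t_0}$. In both cases,
\begin{equation}\label{christoffel}
\frac{f(z)\mathcal K(z)}n\le1+Ce^{C[g]_\ga}\big\{(n|z|)^{-1+2t_0}\log n+n^{-\ga}\big\}.
\end{equation}

We have $\int h^2=\ft\sum_jh_j^2\lesssim1/k$. More generally, the Hausdorff--Young inequality gives $\int|h|^p\lesssim1/k$ for every fixed $p\in[2,\infty)$. We claim that
\[
\int h^2(z)\,(n|z|)^{-1+2t_0}\lesssim\frac1k\Big(\frac kn\Big)^{1-2t_0}.
\]
On $|z|\ge1/k$ this is immediate. On $|z|<1/k$ it follows from H\"older's inequality, with an exponent $q>1$ on the second factor such that $q(1-2t_0)<1$. Multiplying \eqref{christoffel} by $nh^2/2$ and integrating completes the proof.

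\end{document}
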